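# Symmetric analog neural networks with white synaptic noise can approximate any flow without equilibria in their stationary state

Claude

*Autonomous unpublished manuscript*

**Abstract.** White synaptic noise of zero mean is expected to act on a large symmetric network as a self-consistent temperature, leaving a Gibbs state. We show that this can fail, and that such noise can sustain arbitrarily complicated collective motion. The neurons are analog, with a quartic double-well potential, and the additive and synaptic noises have arbitrary positive intensities. Given a smooth flow without equilibria on a closed manifold, we construct symmetric positive semidefinite couplings whose nonlinear Fokker-Planck equation reproduces the flow on an attractor, up to an arbitrarily small $C^1$ error and a constant change of time scale. The unique stationary state of the $N$-neuron network concentrates on this attractor exponentially fast in $N$, and its effective temperature is not self-averaging. The statements on the stationary state persist, to any prescribed accuracy, for the Hebb rule with $\pm1$ patterns at any load, provided that the gain is small and finitely many patterns are suitably biased. Networks storing only unbiased patterns are not covered.

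## 1. Introduction

The statistical mechanics of associative memory rests on the energy function of a symmetrically coupled network [1]. The energy excludes sustained collective motion and gives access to the replica method [2] and to the Thouless-Anderson-Palmer (TAP) equation [3]. It is lost when the synapses fluctuate in time.

Ichiki and Shiino [4] studied an analog network in which each synapse carries an independent white noise. They observed that every neuron then feels the temperature $D+\tilde D\hat q$. Here $D$ and $\tilde D$ are the intensities of the additive and synaptic noises, and $\hat q$ is the mean square activity. Taking $\hat q$ to be self-averaging, they obtained a Gibbs state and from it a TAP equation. They also raised the possibility that synaptic noise plays a constructive role, but found that it lowers the storage capacity. Their passage to the Gibbs state uses no property of the mean couplings except symmetry. It therefore suggests a general principle: white synaptic noise does no more than heat a symmetric network.

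Earlier work on collective motion in related systems falls into three groups.

(i) Networks with *asymmetric* couplings can generate any structurally stable dynamics, as Vakulenko [5] proved by developing the realization method of Poláčik. See [6] for that method in a parabolic equation with a nonlocal term, and [7] for low-rank networks with several populations.

(ii) Mean-field systems with a non-gradient drift or an additional feedback variable can oscillate [8, 9, 10]. Chaos has been found numerically in a Potts model with feedback-controlled fields [11].

(iii) Temporally fluctuating asymmetric couplings have been treated by dynamical mean-field theory, which finds that faster fluctuations suppress chaos [12].

We know of no earlier proof that unstructured white synaptic noise can make a symmetric network even oscillate.

This paper has two aims. The first is to show that, for the double-well neurons of [4] and any $D,\tilde D>0$, suitable symmetric couplings approximate any flow without equilibria on an attractor. An attractor alone would not contradict the principle, since the finite network might spend almost all its time elsewhere. The second aim is therefore to take $t\to\infty$ before $N\to\infty$ and to prove that the stationary state lies on this attractor.

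Several tools are borrowed. The combination of an averaged one-form with the Nash embedding theorem is due to Tao [13], who used it for Hamiltonian potential wells. We also adapt approximation by ridge functions [14], slow manifolds for equations with memory [15], the comparison of entrance and exit costs [16], and coupling by change of measure [17].

Section 2 sets up the model and states the results. Section 3 shows that synaptic noise makes the static susceptibility of a small symmetric circuit non-symmetric. Section 4 builds the couplings around this circuit, and section 5 reduces the order parameter equations to the prescribed flow. Section 6 treats the stationary state, and section 7 discusses the scope of the results.

## 2. Model and nonlinear Fokker-Planck equation

Fix $A,D,\tilde D>0$ and let $\phi(x)=\frac A4x^4-\frac A2x^2$. For a symmetric matrix $\bar J$ with zero diagonal, the network of [4] is the Itô equation

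$$dx_i=\Big[-\phi'(x_i)+\sum_{j\ne i}\bar J_{ij}x_j\Big]dt+\sqrt{2D}\,dW_i+\sqrt{2\tilde D/N}\sum_{j\ne i}x_j\,dW_{ij},\tag{1}$$

where all the Brownian motions are independent. The total noise on neuron $i$ equals $\sqrt{2T_i}\,dB_i$ with independent Brownian motions $B_i$, where

$$T_i=D+\tilde D(\hat q-x_i^2/N),\qquad \hat q=N^{-1}\sum_jx_j^2 .$$

The diffusion is elliptic and confined, so it has a unique stationary law $P_N$.

A *population network* consists of finitely many types $a$, weights $w_a>0$ of sum one, and a symmetric matrix $J_{ab}$. We give the neurons types $a(i)$, in proportions tending to $w_a$, and put $J^N_{ij}=J_{a(i)a(j)}/N$.

A *state* is a family $\rho=(\rho_a)$ of probability laws on $\mathbb R$, with means $m_a$ and finite second moments $q_a$. We use the Wasserstein distance $d(\rho,\rho')^2=\sum_aw_aW_2(\rho_a,\rho'_a)^2$. The empirical laws of the populations form a state $\hat\rho(t)$. The nonlinear Fokker-Planck equation is

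$$\partial_t\rho_a=\partial_x[(\phi'-h_a)\rho_a]+T\partial_x^2\rho_a,\qquad h_a=\sum_bJ_{ab}w_bm_b,\qquad T=D+\tilde D\sum_aw_aq_a.\tag{2}$$

Let $\nu_{h,T}\propto e^{(hx-\phi)/T}dx$, with mean $F(h,T)$ and second moment $Q(h,T)$. The equilibria of (2) are the self-consistent families $\rho_a=\nu_{h_a,T}$. They satisfy $m_a=F(h_a,T)$, the TAP equation of [4] with vanishing Onsager term.

We shall use three standard properties of (2).

First, $\phi''\ge-A$, and $h_a$ and $\sqrt T$ are Lipschitz in $d$. Synchronous coupling therefore gives a semiflow $\Phi_t$ with Lipschitz constant $e^{Ct}$. The quartic term bounds all moments for $t\ge1$, independently of the initial state. Hence orbits are relatively compact. Each limit point is the end of a *backward solution*, meaning a solution on $(-\infty,0]$, which consists of limit points.

Second, call a compact invariant set an *attractor* if it attracts a neighbourhood uniformly. Its *basin* is the set of states converging to it. A compact invariant set is an attractor as soon as it contains every backward solution that stays in some closed neighbourhood of it. Indeed, a failure of stability or of uniform attraction would give longer and longer orbit segments, whose limit violates this condition.

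Third, when $T$ is constant the free energy

$$\mathcal H_T=\sum_aw_a\int(\phi+T\log\rho_a)\rho_a-\frac12\sum_{a,b}w_aw_bJ_{ab}m_am_b$$

decreases at the rate $\mathcal I=\sum_aw_a\int(\phi'-h_a+T\partial_x\log\rho_a)^2\rho_a$. For test functions $f$,

$$\Big|\int[Tf'-(\phi'-h_a)f]\,d\rho_a\Big|\le\|f\|_\infty(\mathcal I/w_a)^{1/2}.$$

So a limit taken along times with $\mathcal I\to0$ is an equilibrium, and

$$\text{an orbit with constant }T\text{ has an equilibrium among its limit points.}\tag{3}$$

In particular, every attractor contains an equilibrium when $\tilde D=0$. This changes for every $\tilde D>0$.

**Theorem.** *Let $A,D,\tilde D,\varepsilon>0$. Let $X$ be a smooth vector field without zeros on a closed manifold $\mathcal M$, and let $f_0$ be a smooth map from $\mathcal M$ to a Euclidean space. There exist a population network with positive semidefinite $J$, a constant $c>0$, a $C^1$ vector field $\tilde X$ without zeros satisfying $\|\tilde X-X\|_{C^1}<\varepsilon$, and a continuous injection $\Theta$ of $\mathcal M$ into the states, with the following properties.*

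*(i) $\Phi_t\circ\Theta=\Theta\circ e^{ct\tilde X}$. The union $\mathcal A$ of $\Theta(\mathcal M)$ and its mirror image under $x\mapsto-x$ is an attractor. A fixed linear function of the means of $\Theta(p)$ is within $\varepsilon$ of $f_0(p)$ for all $p$.*

*(ii) For all $\varepsilon',t_0>0$ there are $\eta,c'>0$ such that, if $\limsup_N\|\bar J-J^N\|_{\rm op}<\eta$, then for large $N$ the stationary solution of (1) satisfies*

$$\mathbb P\Big(\inf_{\rho\in\mathcal A}\ \sup_{0\le t\le t_0}d(\hat\rho(t),\Phi_t\rho)>\varepsilon'\Big)\le e^{-c'N}.\tag{4}$$

*(iii) For all $\eta>0$ and $\alpha\ge0$, the hypothesis of (ii) holds almost surely for a Hebb matrix*

$$\bar J_{ij}=\frac gN\sum_{\mu=1}^{p_0+\lfloor\alpha N\rfloor}\xi_i^\mu\xi_j^\mu\qquad(i\ne j)$$

*with a small gain $g>0$ and independent $\xi_i^\mu=\pm1$. The first $p_0$ patterns have type-dependent biases and the others are unbiased. Both $g$ and $p_0$ are independent of $N$.*

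**Corollary.** *For the network constructed in the theorem there are $\eta,b>0$ such that, whenever $\limsup_N\|\bar J-J^N\|_{\rm op}<\eta$:*

*(a) $\liminf_N\operatorname{Var}_{P_N}\hat q>0$.*

*(b) With $P_N$-probability tending to one, $\hat\rho$ is farther than $b$ from every equilibrium of (2).*

*(c) Let $T_N=D+\tilde D\,\mathbb E\hat q$. For one population, labelled $0$, the event $W_2(\hat\rho_0,\nu_{0,T_N})>b$ has $P_N$-probability bounded away from zero. Its probability tends to zero under the Gibbs law with couplings $\bar J$ and temperature $T_N$.*

If $X$ is the geodesic flow of a closed hyperbolic surface and $\varepsilon$ is small, then $\tilde X$ is Anosov. The stationary state is then carried by a uniformly hyperbolic chaotic attractor. A vector field with zeros can be treated by taking its product with a rotation of the circle.

## 3. Single-neuron response and non-reciprocal susceptibility

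Put $\Lambda(h,T)=T\log\int e^{(hx-\phi)/T}dx$, so that $F=\Lambda_h$. Subscripts $h$ and $T$ on $\Lambda,F,Q$ denote derivatives.

**Lemma 1.** *Fix $T>0$.*

*(a) $F$ is odd and increasing in $h$, and strictly concave for $h\ge0$. Moreover $F_{hh}$ is integrable and $F_{hhh}(0,T)<0$.*

*(b) $F_T$, $Q_h$ and $F-hF_h$ are linearly independent functions of $h>0$.*

*Proof.* Concavity is the GHS inequality, which holds for even confining potentials whose derivative is convex on $[0,\infty)$ [18]. The positive function $F_h$ is thus monotone on each half-line, so $F_{hh}$ is integrable.

The functions $x^2$ and $\phi'(x)/x$ have positive covariance under the weight $x^2\nu_{0,T}$. That is, $\langle x^3\phi'\rangle\langle x^2\rangle>\langle x^4\rangle\langle x\phi'\rangle$. Integration by parts gives $3\langle x^2\rangle^2>\langle x^4\rangle$, so $F_{hhh}(0,T)<0$. Analyticity then makes the concavity strict.

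The functions in (b) have primitives $\Lambda_T$, $Q$ and $2\Lambda-hF$, of which the first is the entropy of $\nu_{h,T}$. By Laplace's method they are asymptotic, as $h\to\infty$, to $-\frac13\log h$, $(h/A)^{2/3}$ and $\frac12h(h/A)^{1/3}$. No nontrivial combination of them is constant. ∎

We next prescribe a time-dependent input $u=(h,T)$. In the following lemma, paths carry the topology of locally uniform convergence.

**Lemma 2.** *Let $u$ be a continuous path on $(-\infty,0]$ in a fixed compact rectangle of $\mathbb R\times(0,\infty)$. The linear Fokker-Planck equation with input $u$ has a unique backward solution $\rho^u_t$. Its moments satisfy*

$$m[u]^2\le q[u]\le C(1+\sup|h|)^{2/3},\tag{5}$$

*where $C$ depends only on $A$ and an upper bound for $T$. Furthermore,*

$$\binom{m[u]-m[u']}{q[u]-q[u']}(t)=\int_0^\infty K_{u,u'}(t,s)\,(u-u')(t-s)\,ds,\qquad|K_{u,u'}(t,s)|\le C'e^{-\gamma_0s},\tag{6}$$

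*where $C',\gamma_0>0$ depend on the rectangle. Both $\rho_t^u$ and $K$ are continuous in all their arguments. The entry of $K$ linking $m$ to $h$ is nonnegative.*

*Proof.* Let $P^u_{s,t}$ be the transition operators of $dx=(h-\phi'(x))dt+\sqrt{2T}dB$. The inequality

$$\dot q\le-2Aq^2+2Aq+2|h|\sqrt q+2T$$

gives (5) after unit time, from any initial point. Higher moments are bounded in the same way. Together with a minorization on compact sets, obtained from Girsanov's formula, this gives Doeblin's condition uniformly in $u$. Existence, uniqueness and continuity of $\rho^u$ follow. So does $\operatorname{osc}P^u_{s,t}f\le Ce^{-\gamma_0(t-s)}$ for $f=x,x^2$ and $t-s\ge1$.

The derivative of the solution in its initial point $x$ is $Y_t=\exp(-\int_s^t\phi'')\in(0,e^{A(t-s)}]$. On bounded time intervals, $\partial_xY$ is $O(1+|x|)$ in every $L^p$. Bismut's formula

$$\partial_xP_{s,s+1}f=\mathbb E\Big[f(x_{s+1})\int_s^{s+1}(2T)^{-1/2}Y\,dB\Big]$$

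bounds the first derivative by $C\operatorname{osc}f$. Differentiating it bounds the second by $C(1+|x|)(\operatorname{osc}f+\sup|f'|)$. We use these bounds on two successive unit intervals if $t-s>3$, and differentiate directly otherwise. This yields

$$|\partial_x^jP^u_{s,t}f|\le C(1+x^2)e^{-\gamma_0(t-s)},\qquad j=1,2,\quad f=x,x^2 .$$

Now integrate the identity

$$\frac d{ds}\int P^{u'}_{s,t}f\,d\rho^u_s=\int\big[(h-h')\partial_x+(T-T')\partial_x^2\big]P^{u'}_{s,t}f\,d\rho_s^u$$

over $s\le t$ to obtain (6). The kernel is continuous because the solution and its two derivatives depend continuously on the input. The sign follows from $Y>0$. ∎

At a constant input $u_0$, the kernel depends only on $s$, and its integral is the Jacobian of $(F,Q)$. For $\gamma<\gamma_0$, translation invariance and dominated convergence give

$$\sup_t\int_0^\infty e^{\gamma s}|K_{u,u'}(t,s)-K_{u_0,u_0}(s)|\,ds\to0\quad\text{as }u,u'\to u_0\text{ uniformly}.\tag{7}$$

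The convergence is uniform in $u_0$ within the rectangle.

We write $*$ for causal convolution and $\hat k$ for the Laplace transform of $k$. We use the Paley-Wiener theorem [19] in the following form. If $e^{\gamma t}k$ is integrable for some $\gamma>0$ and $\det(I-\hat k(\zeta))\ne0$ for $\operatorname{Re}\zeta\ge0$, then $(I-k*)^{-1}=I+k_1*$, where $e^{\gamma_1t}k_1$ is integrable for some $\gamma_1>0$.

At the input $(0,T)$, the generator $\mathsf L=T\partial_x^2-\phi'\partial_x$ is self-adjoint in $L^2(\nu_{0,T})$. Integration by parts identifies the response $k$ of $m$ to $h$, and the response $k_0$ of $q$ to $T$:

$$k=-\ell',\qquad\ell(t)=T^{-1}\langle x\,e^{t\mathsf L}x\rangle,\qquad k_0(t)=-T^{-2}\langle(\mathsf L\phi)\,e^{t\mathsf L}x^2\rangle.\tag{8}$$

For the quartic potential, $8\phi=(-\mathsf L-2A)x^2+2T$ and $-\langle x^2\,\mathsf Lx^2\rangle=4TQ$. The spectral theorem therefore gives a probability measure $\varpi$ on $(0,\infty)$ with

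$$\hat k_0(\zeta)=\frac Q{2T}\int\frac{\omega-2A}{\omega+\zeta}\,\varpi(d\omega),\qquad\text{so that}\qquad\operatorname{Re}\hat k_0(\zeta)\le\frac Q{2T}\quad(\operatorname{Re}\zeta\ge0).\tag{9}$$

At $\zeta=0$ this shows that $Q(0,T)/\sqrt T$ is nonincreasing. Thus $T=D+\tilde DQ(0,T)$ has exactly one solution $T_0$. At this temperature $\operatorname{Re}(1-\tilde D\hat k_0)\ge\frac12$, whatever the value of $\tilde D$.

We now form a *core* circuit. It consists of an uncoupled *reservoir* (type $0$) and a *ferromagnet* with three types $a=1,2,3$, each of small weight $\kappa$. By Lemma 1(b), choose $\theta_1,\theta_2,\theta_3>0$ such that the values of $F_T$, $Q_h$, $F-hF_h$ at the points $(\theta_a,T_0)$ form three independent vectors of $\mathbb R^3$. The implicit function theorem gives $T_*=T_0+O(\kappa)$ with

$$T_*=D+\tilde D\Big[(1-3\kappa)Q(0,T_*)+\kappa\sum_{a=1}^3Q(\theta_a,T_*)\Big].$$

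Write $m=(m_1,m_2,m_3)$ and $m_a^*=F(\theta_a,T_*)$. With external inputs $e=(e_1,\dots,e_5)$, the core is governed by

$$\begin{gathered}h_0=0,\qquad h_a=\theta_as+e_a,\qquad(\theta\cdot m^*)\,s=\theta\cdot m+e_4,\\ T=D+\tilde D\Big[(1-3\kappa)q_0+\kappa\sum_{a=1}^3q_a\Big]+e_5.\end{gathered}\tag{10}$$

For $e=0$ it has the equilibrium $(s,T)=(1,T_*)$.

**Lemma 3.** *There are $r\in(0,1)$ and $C_1$ such that the following hold for all small $\kappa>0$.*

*(a) The linearization of (10) at this equilibrium is invertible in the Paley-Wiener sense. Every backward solution with $|s-1|,|T-T_*|,|e_1|,|e_2|,|e_3|\le r$ satisfies*

$$\sup\big(|s-1|+|T-T_*|+|m-m^*|\big)\le C_1\sup|e|.$$

*(b) The static susceptibility $\mathsf R=\partial m/\partial(e_1,e_2,e_3)$, as a bilinear form, is not symmetric on the plane orthogonal to $m^*$.*

*Proof.* (a) At $\kappa=0$ the linearized system for $(s,T)$ is triangular. One diagonal symbol is $1-\tilde D\hat k_0$. The other differs from $1$ by at most

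$$\sum_a\theta_a^2F_h(\theta_a,T_0)\Big/\sum_a\theta_aF(\theta_a,T_0)<1,$$

by positivity of the kernels and strict concavity. The system is therefore invertible. The kernels are continuous in $\kappa$ in a weighted $L^1$ norm, so the inverse stays bounded for small $\kappa$.

By (7), the nonlinear terms are at most a small multiple of $\sup(|s-1|+|T-T_*|+|e|)$ when $r$ is small. Absorbing them gives the estimate.

(b) Define $\mathbf a=(F_T/F_h)_a$ and $\mathbf b=(Q_h/F_h)_a$, evaluated at $(\theta_a,T_*)$, and put

$$\mathsf H=\operatorname{diag}(1/F_h)-\theta\theta^{\top}/(\theta\cdot m^*).$$

This matrix is positive definite by the same concavity inequality. Eliminating the variation of the fields from the static equations gives

$$\mathsf H\,dm=de+\mathbf a\,dT,\qquad dT=\varsigma\,\mathbf b\cdot dm,$$

where $\varsigma=\tilde D\kappa/(1-\tilde DQ_T(0,T_0)+O(\kappa))$ is small and nonzero. Hence

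$$\mathsf R=\mathsf H^{-1}+\varsigma'(\mathsf H^{-1}\mathbf a)(\mathsf H^{-1}\mathbf b)^\top,\qquad\varsigma'\ne0 .$$

This form is symmetric on $m^{*\perp}$ only if $\mathbf a$, $\mathbf b$ and $\mathsf Hm^*$ are dependent. But $\mathsf Hm^*=((F-\theta_aF_h)/F_h)_a$, so the choice of $\theta$ excludes this. ∎

We also need the global behaviour of two reference networks:

- (R) the reservoir alone, with $T=D+\tilde Dq_0$;
- (S) the ferromagnet alone, with weights $1/3$, constant temperature $T_0$, and $h_a=\theta_a(\theta\cdot m)/\sum_b\theta_bF(\theta_b,T_0)$.

**Lemma 4.** *The state $\nu_{0,T_0}$ is an attractor of (R), and the pair of states $(\nu_{\pm\theta_a,T_0})_a$ is an attractor of (S). In both networks every orbit comes arbitrarily close to the basin.*

*Proof.* The absorption argument of Lemma 3(a), applied to one diagonal entry at a time, shows that backward solutions near these states are constant. So the states are attractors.

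In (R), we have $\dot q_0=2(T+Aq_0-A\langle x^4\rangle)$, which gives $\langle\phi\rangle=\frac14(T-Aq_0)-\frac18\dot q_0$. Also $\dot q_0^2\le4q_0\mathcal I$ by the Cauchy-Schwarz inequality. Consequently

$$\frac d{dt}\Big[\frac{\mathcal H_T}T+\int_0^{q_0}\frac{\tilde D(D+\tilde Dq-Aq)}{4(D+\tilde Dq)^2}dq\Big]=-\frac{\mathcal I}T+\frac{\tilde D\dot q_0^2}{8T^2}\le-\frac{\mathcal I}{2T}.$$

As in (3), each orbit accumulates at an equilibrium, and there is only one.

In (S), the equilibria have the form $\rho^s=(\nu_{s\theta_a,T_0})_a$, where

$$s=G(s):=\sum_a\theta_aF(s\theta_a,T_0)\Big/\sum_a\theta_aF(\theta_a,T_0).$$

Strict concavity gives $s\in\{0,\pm1\}$. By (3), it remains to show that $\rho^0$ lies in the closure of the basin. The derivative of $\mathcal H_{T_0}(\rho^s)$ is a positive multiple of $s-G(s)$, which is negative for $0<s<1$. The free energy is nonincreasing and lower semicontinuous, so the orbit of such a $\rho^s$ cannot accumulate at $\rho^0$. It therefore belongs to the basin. ∎

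We now fix $\kappa$, small enough for Lemma 3 and for section 6. This choice depends only on $A,D,\tilde D$ and $\theta$. Put

$$\chi=F_h(0,T_*),\qquad c_4=-F_{hhh}(0,T_*)/6>0.$$

## 4. Embedding of the flow and construction of the couplings

The core supplies a single antisymmetric element of linear response. We show that one such element is enough. Let $\Omega y=(-y_2,y_1,0,\dots,0)$.

**Lemma 5.** *There are an embedding $\iota:\mathcal M\to\mathbb R^n$ with image $\Sigma$, whose coordinates include $f_0$, and a smooth field $V=\Omega y-\nabla E$, with the following properties.*

*(a) On $\Sigma$, $V=c_0\iota_*X$ for some $c_0>0$, and $\Sigma$ is normally hyperbolic and attracting. In a closed tube $\mathcal U$ around it, $\varrho=\operatorname{dist}(\cdot,\Sigma)$ satisfies $\dot\varrho\le-\varrho$.*

*(b) There is a ball $\{|y|\le R_0\}\supset\mathcal U$ such that $\operatorname{div}V>0$ at all its points outside the interior of $\mathcal U$. Moreover $y\cdot V<0$ for $|y|\ge R_0$.*

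*(c) Outside a compact set, $E=E_\infty:=\frac{c_4}4\sum_ky_k^4$.*

*Proof.* Let $d_0=\dim\mathcal M$, and consider the polynomials $f$ of degree at most $d_0+1$ in the coordinates of some embedding. At each point $p$, the map $f\mapsto(Xf,\dots,X^{d_0+1}f)(p)$ is onto. To see this, use the powers of an affine function that vanishes at $p$ and has nonzero derivative along $X$. The pairs $(p,f)$ mapped to zero thus have codimension $d_0+1$, and by Sard's theorem some $f$ occurs in no such pair. For this $f$, the function $Xf$ vanishes identically on no orbit segment.

Averaging along the flow as in [13], put

$$f_1=\int_0^1(1-t)(Xf)^2\circ e^{tX}dt,\qquad\beta=2(Xf)\,df+2\,df_1 .$$

Then $\beta(X)=2\int_0^1(Xf)^2\circ e^{tX}dt>0$. Declaring $X$ orthogonal to $\ker\beta$, we obtain a metric $\mathsf g$ with $\mathsf g(X,\cdot)=\beta$.

Put $y_1=Xf$ and $y_2=f$. For small $c_0>0$, the form $c_0^{-1}\mathsf g-dy_1^2-dy_2^2-|df_0|^2$ is a Riemannian metric. By Nash's theorem [20], it is induced by a smooth embedding $\iota'$ in a Euclidean space. The embedding $\iota=(y_1,y_2,f_0,\iota')$ then induces $c_0^{-1}\mathsf g$.

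The tangential part of $Y=\Omega y-c_0\iota_*X$ on $\Sigma$ is dual to

$$y_1dy_2-y_2dy_1-\beta=df_2,\qquad f_2=-y_1y_2-2f_1 .$$

Let $\Pi$ be the nearest-point projection onto $\Sigma$. Choose $r_0$ so that $\Pi$ is smooth for $\varrho<4r_0$, and put $\mathcal U=\{\varrho\le r_0\}$. Let $E_1$ be the function $f_2(\Pi y)+Y(\Pi y)\cdot(y-\Pi y)$, cut off inside $\mathcal U$. Then $\Omega y-\nabla E_1=c_0\iota_*X$ on $\Sigma$.

Next take a smooth function of $\varrho$ with positive derivative for $\varrho>0$, equal to $\varrho^2+\text{const}$ near $0$ and to $-\varrho^{-n}$ for $\varrho\ge r_0$. We have

$$-\varrho^{-n}=\min_{p\in\Sigma}\big(-|y-p|^{-n}\big),\qquad\Delta\big(-|y-p|^{-n}\big)=-2n|y-p|^{-n-2}.$$

On bounded sets off $\Sigma$, the distributional Laplacian of $-\varrho^{-n}$ is therefore at most a negative constant. Mollify this function for $\varrho\ge2r_0$, and glue it to the original in $2r_0<\varrho<3r_0$, where the mollifications converge in $C^2$. The result $E_0$ is smooth and bounded. It has positive radial derivative for $|y|\ge R_0$, where $R_0$ is large. It satisfies $\Delta E_0<0$ for $\varrho\ge r_0$, $|y|\le R_0$.

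Let $E=E_1+KE_0$ with $K$ large. The normal contraction rate is $2K-O(1)$, and the flow on $\Sigma$ does not depend on $K$. This gives (a). Property (b) holds because $\operatorname{div}\Omega y=0=y\cdot\Omega y$. Finally, interpolate between $E$ and $E_\infty$ by a monotone radial cutoff, far enough out that $E_\infty\ge E$. The radial derivative stays positive, and (c) holds. ∎

These properties are robust. Let $R_1\ge R_0$, and let $\tilde V$ be a $C^1$ field on $\mathbb B=\{|y|\le R_1\}$. Suppose that it is sufficiently $C^1$-close to $V$ for $|y|\le R_0$, and that $y\cdot\tilde V<0$ for $R_0\le|y|\le R_1$. By persistence of normally hyperbolic manifolds [21], $\tilde V$ has an invariant $C^1$ manifold $\tilde\Sigma$ which is $C^1$-close to $\Sigma$ and attracts $\mathcal U$ uniformly. If $\mathsf s:\Sigma\to\tilde\Sigma$ inverts $\Pi$, then the induced field $(D\Pi\,\tilde V)\circ\mathsf s$ is $C^1$-close to $c_0\iota_*X$. Moreover,

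$$\text{the points attracted to }\tilde\Sigma\text{ are dense in }\mathbb B.\tag{11}$$

Indeed, every orbit enters $\{|y|\le R_0\}$. The points of that ball which never enter the interior of $\mathcal U$ form a compact forward-invariant set. The flow expands its volume exponentially, so this set is null.

We next approximate $V$ by a field that neurons can produce. By Lemma 3(b), there is a $3\times n$ matrix $v$, with only its first two columns nonzero, such that $v^\top m^*=0$ and $B=v^\top\mathsf Rv$ has antisymmetric part $\Omega$.

**Lemma 6.** *On $\{|y|\le R_0\}$, the field $V$ can be approximated in $C^1$ to any accuracy by a finite sum*

$$V_1(y)=By-Sy+\sum_jp_jb_jF(b_j\cdot y+c_j,T_*),\qquad p_j>0,\tag{12}$$

*with $y\cdot V_1<0$ for all $|y|\ge R_0$. Here $S=L^2\chi I+S'$, where $L$ may be taken arbitrarily large and $S'$ is symmetric and independent of $L$.*

*Proof.* We omit the argument $T_*$. Consider the convex cone of functions of the form

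$$\text{constant}+\text{quadratic form}+\sum_jp_j\Lambda(b_j\cdot y+c_j),\qquad p_j>0,$$

and its closure in the seminorm $\sup(|\nabla f|+|\nabla^2f|)/(1+|y|)^3$. The closure contains all linear functions, because $l\Lambda(1+b\cdot y/l)\to F(1)\,b\cdot y$ as $l\to\infty$.

By Lemma 1(a), $F_{hh}$ is integrable, odd and nonzero. Choose $\omega\ne0$ at which its Fourier transform does not vanish, and put

$$f_l(u)=\int_{-l}^l\Lambda(u+c)\,[1+\cos(\omega c+\vartheta)]\,dc .$$

Each $f_l(b\cdot y)$ lies in the closure. As $l\to\infty$, $f_l'''$ converges boundedly and locally uniformly to a nonzero sinusoid, whose phase can be set by $\vartheta$. After subtracting Taylor polynomials of degree two, $f_l(b\cdot y)$ therefore converges in the seminorm. So the closure contains every plane wave, with every phase. By Fourier inversion it contains $C_c^\infty(\mathbb R^n)$.

Choose $H$ in the cone close to $E_\infty-E$, and set

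$$V_1=\Omega y+\nabla H-(G_L(y_k))_{k\le n},\qquad G_L(u)=L^2\chi u-L^3F(u/L).$$

This has the form (12). As $L\to\infty$, $G_L(u)\to c_4u^3$ locally in $C^1$. Lemma 1(a) also gives

$$\sum_ky_kG_L(y_k)\ge c\min(|y|^4,L^2|y|^2),$$

with $c>0$ independent of $L$ and $H$.

Fix $R_2\ge\max(1,R_0)$ beyond the support of $E_\infty-E$. If $H$ is close enough, then $|\nabla H|\le\frac c2|y|^3$ for $|y|\ge R_2$. Since $\nabla H$ also grows at most linearly, $y\cdot V_1<0$ in that region for large $L$. On $\{|y|\le R_2\}$, $V_1$ is as close to $V$ in $C^1$ as we wish. ∎

We can now define the network. It has two further parameters. We take $\delta$ small, and then $\lambda$ small in terms of $\delta$. The order parameters are $s\in\mathbb R$ and $y\in\mathbb R^n$.

| Type | Weight | Local field |
|---|---|---|
| reservoir | the remainder | $0$ |
| ferromagnet, $a=1,2,3$ | $\kappa$ | $\theta_as+\lambda^3(vy)_a$ |
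| integrator, $k=1,\dots,n$ | $\kappa\lambda^4/\delta$ | $\lambda y_k$ |
| hidden, one for each $j$ in (12) | $\kappa\lambda^6p_j$ | $c_js+b_j\cdot y$ |

Write the field of each type $a$ as $\mathbf h_a\cdot(s,y)$, and define

$$J_{ab}=\mathbf h_a\cdot\Gamma^{-1}\mathbf h_b,\qquad\Gamma=\kappa\operatorname{diag}\big(\theta\cdot m^*,\ \lambda^6\delta^{-1}(\chi I+\delta S)\big).$$

The matrix $J$ is positive semidefinite. It produces the listed fields when $(s,y)=\Gamma^{-1}\sum_aw_a\mathbf h_am_a$. Let $m^{\rm I}$ and $m^{\rm H}$ denote the means of the integrator and hidden types. This relation then reads

$$(\theta\cdot m^*)s=\theta\cdot m+\lambda^6\sum_jp_jc_jm^{\rm H}_j,\tag{13a}$$

$$(\chi I+\delta S)y=\lambda^{-1}m^{\rm I}+\delta\lambda^{-3}v^\top(m-m^*)+\delta\sum_jp_jb_jm_j^{\rm H}.\tag{13b}$$

Estimating the $s$ and $y$ parts of $J$ separately gives, for small $\delta$ and $\lambda$,

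$$\limsup_N\|J^N\|_{\rm op}\le|\theta|^2/(\theta\cdot m^*)+\chi^{-1}+1.\tag{14}$$

## 5. Reduction of the order parameter equations

Let $\mathcal G_\pm$ be the closed set of states with $|s\mp1|\le r$ and $|T-T_*|\le r$. In this section constants do not depend on $\delta$ or $\lambda$.

**Lemma 7.** *If $L$ is large, then every backward solution in $\mathcal G_+$ satisfies $|y|\le C$ and $|s-1|+|T-T_*|\le C\lambda^3$.*

*Proof.* Let $Y=\sup_t\max_k|y_k(t)|$, which is finite. By (5) and (13b),

$$\lambda^3Y\le C(\lambda^{4/3}+\delta)(1+\lambda^3Y),$$

so $\lambda^3Y$ is small. The core obeys (10) with $(e_1,e_2,e_3)=\lambda^3vy$ and

$$|e_4|+|e_5|\le C\lambda^4\delta^{-1}(1+Y)\le\lambda^3(1+Y).$$

Lemma 3(a) therefore gives

$$|s-1|+|T-T_*|+|v^\top(m-m^*)|\le C_2\lambda^3(1+Y).$$

The constant $C_2$ depends only on $C_1$ and $v$. We may thus suppose that $L$ was chosen with $L^2\chi\ge\|S'\|+C_2+2$, where $\|S'\|$ is the operator norm for the maximum norm.

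Returning to (13b), we find $\lambda Y\le C(1+\lambda Y)^{1/3}$. So the integrators have inputs in a fixed rectangle. Lemma 2 and concavity now give

$$|m^{\rm I}_k|\le F(\lambda Y,T_*)+C\sup|T-T_*|\le\chi\lambda Y+C\lambda^3(1+Y).$$

Inserting this in (13b) yields

$$(\chi+\delta L^2\chi)Y\le\chi Y+\big[C\lambda^2+\delta(\|S'\|+C_2)\big](1+Y)+C\delta(1+Y)^{1/3}.$$

For $C\lambda^2\le\delta$, it follows that $Y\le C(1+Y)^{1/3}$. ∎

By Lemma 2, a backward solution is determined by the paths $s,T,y$. We rewrite their equations so as to isolate the slow motion.

Let $\mathcal Cy$ and $\mathcal By$ be the responses of $(s,T)$ and of $v^\top m$ in the linearized core to the input $vy$. Both are convolutions, and the kernel of $\mathcal B$ has integral $B$. Define $z$ by

$$(s,T)=(1,T_*)+\lambda^3(\mathcal Cy+z).$$

Inverting the linearized core equations puts the order parameter equations in the form

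$$z=\mathcal E_1,\qquad\chi y-k*y=\delta\mathcal V,\qquad\mathcal V=\mathcal By-Sy+\sum_jp_jb_jm_j^{\rm H}+\mathcal E_2.\tag{15}$$

Here $k$ is given by (8) at $T_*$, and all terms are causal, translation-invariant functionals of $(y,z)$.

The term $\mathcal E_1$ is the inverse linearization applied to $\lambda^{-3}$ times the nonlinear part of (10) and the inputs $e_4,e_5$. The term $\mathcal E_2$ is

$$\delta^{-1}(\lambda^{-1}m^{\rm I}-k*y)+\lambda^{-3}v^\top(m-m^*)-\mathcal By,$$

where in the linear response of $m$ to $z$ we substitute $z=\mathcal E_1$.

Let $E_\gamma$ be the space of continuous paths on $(-\infty,0]$ with norm $\sup e^{\gamma t}|u(t)|$. Fix $\delta$ and a uniform bound on $(y,z)$, and let $\gamma>0$ be small. By (6) and (7), the supremum norms and the $E_\gamma$-Lipschitz constants of $\mathcal E_1$ and $\mathcal E_2$ tend to zero as $\lambda\to0$. Indeed, the inputs of the core and the integrators are within $O(\lambda^3)$ and $O(\lambda)$ of constants, while $e_4$ and $e_5$ are $O(\lambda^4/\delta)$ in both senses.

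The function $\ell$ in (8) is a positive mixture of decaying exponentials, with $\ell(0)=\chi$. Put $\tau=\int_0^\infty\ell$ and $Z=\tau^{-1}\ell*y$. Then $\chi y-k*y=\tau\dot Z$. The operator

$$\mathcal Ly=\chi y-k*y+\ell*y=(1+\partial_t)(\ell*y)$$

has symbol $(1+\zeta)\hat\ell(\zeta)$. Since $\operatorname{Re}\hat\ell>0$ for $\operatorname{Re}\zeta\ge0$, it has a Paley-Wiener inverse. On constants it acts as multiplication by $\tau$.

Take $R_1\ge R_0$ larger than the bound on $|y|$ in Lemma 7. Let $\psi$ be a smooth cutoff equal to one on $\mathbb B=\{|\xi|\le R_1\}$ and to zero for $|\xi|\ge R_1+1$. Inside $\mathcal V$ and $\mathcal E_1$, truncate $y$ and $z$ smoothly. Choose the truncation level above $R_1+1$, above the bounds supplied by Lemma 7, and above $\|\mathcal L^{-1}\|_{\infty}(\tau R_1+\tau+1)$. Then fix $\gamma\in(0,1)$ below all the decay rates involved.

For $\xi\in\mathbb R^n$, consider the system

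$$Z(t)=\xi-\frac\delta\tau\int_t^0\psi(Z)\mathcal V,\qquad y=\mathcal L^{-1}\big(\tau Z+\delta\psi(Z)\mathcal V\big),\qquad z=\mathcal E_1.\tag{16}$$

Substitute the first equation into the term $\tau Z$ of the second. For $U=(Z,y,z)$ the system becomes $U=(\xi,\xi,0)+\mathcal N[U]$. The norm and the Lipschitz constant of $\mathcal N$ in $E_\gamma$ are $O(\delta)$ once $\lambda$ is small. Hence there is a unique solution $U_\xi$. Put

$$\tilde V(\xi)=\mathcal V[U_\xi](0).$$

**Lemma 8.** *The field $\tilde V$ is $C^1$. It tends to $V_1$ in $C^1(\mathbb B)$ as $\delta\to0$, with $\lambda$ small in terms of $\delta$.*

*Proof.* Both $\mathcal N$ and $\mathcal V$ are built from the maps of Lemma 2, convolutions, integration and smooth cutoffs. By (6) and the mean value formula,

$$\mathcal N[U]-\mathcal N[U']=\mathcal N_{U,U'}(U-U'),$$

where $\mathcal N_{U,U'}$ is linear and has norm $O(\delta)$ on $E_\gamma$. By dominated convergence, $\mathcal N_{U,U'}W$ is continuous in $(U,U',W)$ for locally uniform convergence on bounded subsets of $E_\gamma$. The same holds for $\mathcal V$, with norm $O(1)$. Therefore

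$$U_\xi-U_{\xi'}=\sum_{j\ge0}(\mathcal N_{U_\xi,U_{\xi'}})^j(\xi-\xi',\xi-\xi',0).$$

It follows that $\tilde V(\xi)-\tilde V(\xi')=\mathsf D(\xi,\xi')(\xi-\xi')$ for a continuous matrix $\mathsf D$. So $\tilde V$ is $C^1$, with derivative $\mathsf D(\xi,\xi)$.

Now let $\delta\to0$ and $\xi\to\xi_0\in\mathbb B$. Then $U_\xi\to(\xi_0,\xi_0,0)$, and the series tends to its first term. The inputs of the hidden types converge locally uniformly to the constants $(b_j\cdot\xi_0+c_j,T_*)$. Their means and integrated kernels converge to the static values. Hence $\tilde V(\xi)\to V_1(\xi_0)$ and $D\tilde V(\xi)\to DV_1(\xi_0)$. Compactness of $\mathbb B$ makes the convergence uniform. ∎

*Proof of part (i) of the theorem.* By Lemmas 6 and 8, the discussion leading to (11) applies to $\tilde V$. Uniqueness in (16) gives $U_\xi(\cdot+t)=U_{Z(t)}$ for $t\le0$. Thus

$$\tau\dot Z=\delta\,\psi(Z)\tilde V(Z),$$

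and solving this equation forwards extends $U_\xi$ to all times.

Let $\xi\in\mathbb B$. Then $|Z|\le R_1+1$ at all times, so by (16) the truncations of $y$ and $z$ never act. Also $(1+\partial_t)(\ell*y-\tau Z)=0$, and boundedness forces $\ell*y=\tau Z$. For $t\ge0$ we have $Z(t)\in\mathbb B$, so $\psi(Z)=1$ and (15) holds exactly.

Let $\Psi(\xi)$ be the state produced at time $0$ by the inputs belonging to $U_\xi$. We have shown that

$$\Phi_t\Psi(\xi)=\Psi\big(e^{t\delta\tilde V/\tau}\xi\big),\qquad\xi\in\mathbb B,\quad t\ge0.$$

The map $\Psi$ is continuous and takes values in the interior of $\mathcal G_+$. The order parameter $y$ of $\Psi(\xi)$ differs from $\xi$ by a map with supremum norm and Lipschitz constant $O(\delta)$. So $\Psi$ is injective.

Conversely, by Lemma 7, every backward solution in $\mathcal G_+$ solves (16) with $Z=\tau^{-1}\ell*y\in\mathbb B$. It therefore equals $\Psi(Z(t))$. If it stays near $\Psi(\tilde\Sigma)$, then $Z$ stays in $\mathcal U$ at all negative times, and so lies on $\tilde\Sigma$. Thus $\Psi(\tilde\Sigma)$ is an attractor, as is its mirror image.

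Take $\Theta=\Psi\circ\mathsf s\circ\iota$ and $c=c_0\delta/\tau$, and let $c_0\tilde X$ be the field induced by $\tilde V$ on $\mathcal M$. The required linear function of the means consists of the components of $y$ that correspond to $f_0$. ∎

The proof also gives a global statement. An orbit that stays in $\mathcal G_+$ has its limit points in $\Psi(\mathbb B)$. By (11) and symmetry,

$$\text{every orbit staying in }\mathcal G_+\cup\mathcal G_-\text{ comes arbitrarily close to the basin of }\mathcal A.\tag{17}$$

## 6. Stationary state of the finite network

In this section $\langle\cdot\rangle$ denotes the average over neurons, and $\|x\|^2=\langle x^2\rangle$.

**Lemma 9.** *Suppose that $dx_i=(h_i-\phi'(x_i))dt+\sqrt{2T_i}dB_i$ for $i\le N$. Suppose also that, up to a stopping time $\sigma$, we have $\|h\|\le C_0(1+\|x\|)$ and $T_i\le C_0(1+\|x\|^2)$. There is $M=M(A,C_0)$ such that, for every initial condition,*

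$$\mathbb P\Big(\sigma>2,\ \sup_{1\le t\le2}\langle x^4\rangle>M\Big)\le e^{-N}.$$

*Proof.* Let $W=(1+\langle x^4\rangle)^{1/2}$. Itô's formula and Hölder's inequality give

$$dW\le\big(C-A\langle x^6\rangle/W\big)dt+d\mathsf M,\qquad d[\mathsf M]\le C\langle x^6\rangle/(NW)\,dt,$$

with a local martingale $\mathsf M$. Since $\langle x^6\rangle\ge(W^2-1)^{3/2}$, the quantity $2tW-\frac A2t^2\langle x^6\rangle/W$ is bounded above for $t\le2$. Put $\tilde{\mathsf M}=\int t^2d\mathsf M$. For some $c>0$ and all $t\le2\wedge\sigma$, we obtain

$$t^2W_t\le C+\tilde{\mathsf M}_t-\tfrac{cN}2[\tilde{\mathsf M}]_t.$$

By the exponential martingale inequality, the probability that the right side ever exceeds $C+1/c$ is at most $e^{-N}$. ∎

Fix any population network, now allowing $\tilde D=0$. A *stationary copy* of size $N$ is a process

$$dx_i=\big[h_{a(i)}(\hat\rho)-\phi'(x_i)+e_i\big]dt+\sqrt{2(T(\hat\rho)+f_i)}\,dB_i,$$

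where $(x,e,f)$ is continuous, adapted and stationary. Its *error* is $\|e\|+\max_i|f_i|$. The process $x$ need not be Markov, so it may be a part of a larger network.

**Proposition 10.** *Let $\mathcal A$ be an attractor and $\mathcal G$ a closed set of states. Suppose that every orbit staying in $\mathcal G$ comes arbitrarily close to the basin of $\mathcal A$. For all $\varepsilon',t_0,a_0>0$ there are $\eta,c'>0$ with the following property. If a stationary copy has error at most $\eta$ and $\hat\rho\in\mathcal G$ throughout $[0,1]$, with probability at least $1-e^{-a_0N}$, then (4) holds for large $N$.*

*Proof.* Let $\mathcal K$ be the compact set of states with $\sum_aw_a\int x^4d\rho_a\le2M$. Let $\sigma$ be the first time at which the error exceeds $\eta$ or $\hat\rho$ leaves $\mathcal G\cap\mathcal K$. We take $\eta\le\min(1,D/2)$. Stationarity and Lemma 9 give

$$\mathbb P(\sigma\le t)\le C(1+t)e^{-a_1N},\qquad a_1=\min(a_0,1).\tag{18}$$

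*Tracking.* Given $t,b>0$, we claim that there is $c>0$ such that, for all small $\eta$ and large $N$,

$$\mathbb P\Big(\sigma>t,\ \sup_{u\le t}d(\hat\rho(u),\Phi_u\hat\rho(0))>b\ \Big|\ \mathcal F_0\Big)\le e^{-cN}.\tag{19}$$

Take a countable dense family of test functions in $C_c^2$. Before $\sigma$, the defect of $\hat\rho$ in the weak form of (2) is, for each test function, $O(\eta)$ plus a martingale with quadratic variation $O(1/N)$. For fixed $j$ and small $\eta$, the first $j$ defects are therefore at most $1/j$ on $[0,t]$, except with exponentially small probability.

Consider any sequence of $\mathcal K$-valued paths with this property and with $j\to\infty$. By the Arzelà-Ascoli argument, a subsequence converges uniformly to a weak solution of (2). Bounded fourth moments make the drift integrable. The superposition principle [22] then represents the limit by a solution of the corresponding stochastic equation, so it is an orbit of $\Phi$. A large enough $j$ thus gives (19).

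*Exit.* Let $\mathcal O$ be the closed $r_1$-neighbourhood of $\mathcal A$, with $r_1$ small. Choose $t_1$ so that $\Phi_{t_1}\mathcal O$ is within $r_1/2$ of $\mathcal A$. By (18) and (19), there is $a_2\in(0,a_1/2)$ with

$$\mathbb P(\hat\rho(0)\in\mathcal O,\ \hat\rho(t_1)\notin\mathcal O)\le e^{-2a_2N}.$$

In a stationary process the fluxes into and out of $\mathcal O$ are equal. Hence, for $t=jt_1$,

$$\mathbb P(\hat\rho(0)\notin\mathcal O,\ \hat\rho(t)\in\mathcal O)=\mathbb P(\hat\rho(0)\in\mathcal O,\ \hat\rho(t)\notin\mathcal O)\le je^{-2a_2N}.\tag{20}$$

*Entrance.* We claim that, for a suitable $t=jt_1$ and small $\eta$,

$$\mathbb P\big(\sigma\le t\text{ or }\hat\rho(t)\in\mathcal O\mid\mathcal F_0\big)\ge e^{-a_2N}.\tag{21}$$

Fix a small $b>0$. For every $\rho\in\mathcal K$ there is a time $u$ at which either $\Phi_u\rho\notin\mathcal G$, or $d(\Phi_u\rho,\rho')<b$ for some $\rho'$ in the basin. These conditions are open. So finitely many choices of $u$ and $\rho'$ serve all of $\mathcal K$, with a uniform margin. Choose $t=jt_1$ beyond all these times, and so large that each $\Phi_{t-u}\rho'$ is within $r_1/4$ of $\mathcal A$. By (19), with conditional probability at least $1/2$, either $\sigma\le u$ or $d(\hat\rho(u),\rho')<b$. Only the second case needs attention, and we condition on $\mathcal F_u$.

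Sample comparison neurons $x'_i(u)$ independently from $\rho'_{a(i)}$. Within each type, relabel them so that they have the same order as the $x_i(u)$. Then $\Delta=\|x-x'\|^2$ satisfies $\mathbb E\Delta(u)\le2b^2$ for large $N$. Let the $x'_i$ evolve with the deterministic fields and temperature of the orbit of $\rho'$, driven by

$$dB_i'=dB_i+K(x_i-x_i')(2T_i)^{-1/2}\,1_{[u,\sigma')}\,dt.$$

Here $T_i=T(\hat\rho)+f_i$, and $\sigma'$ is the minimum of $t$, $\sigma$ and the first time at which $\Delta\ge r_1^2/16$.

By Girsanov's theorem, $B'$ is a Brownian motion under a law $\mathbb Q$. Under $\mathbb Q$ the $x_i'$ are, up to their labels, independent samples from the orbit of $\rho'$. Their empirical state converges to that orbit in mean square, while $x$ acquires the drift $-K(x-x')$. Before $\sigma'$, the drift of $\Delta$ is at most $(C-2K)\Delta+C\eta^2$, plus a term of vanishing mean. Take $2K=C+1$, a value that depends only on the network. For small $\eta$ and large $N$,

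$$\mathbb E_{\mathbb Q}\Big[\Delta(\sigma')+\int_u^{\sigma'}\Delta\Big]\le3b^2 .$$

For small $b$, the event $\mathsf E$ in (21) therefore has $\mathbb Q$-probability at least $1/2$. The same bound gives the relative entropy estimate $\operatorname{Ent}(\mathbb Q|\mathbb P)\le3K^2b^2N/(2D)$. The inequality

$$\mathbb Q(\mathsf E)\log(1/\mathbb P(\mathsf E))\le\operatorname{Ent}(\mathbb Q|\mathbb P)+\log2$$

proves (21), provided that $b$ was chosen with $3K^2b^2/D<a_2$.

Combining (18), (20) and (21), we obtain

$$e^{-a_2N}\,\mathbb P(\hat\rho(0)\notin\mathcal O)\le je^{-2a_2N}+C(1+t)e^{-a_1N}.$$

Thus $\hat\rho(0)\in\mathcal O$ except with exponentially small probability. If $r_1$ is small enough, (4) follows from (18), (19) and the Lipschitz bound on $\Phi$. ∎

*Proof of part (ii) of the theorem.* We apply Proposition 10 three times: to the reservoir, to the ferromagnet and to the whole network. In the first two applications $\mathcal G$ is the whole space, $t_0=a_0=1$, and the hypothesis on orbits is Lemma 4.

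We first fix the tolerances. For (S), choose a tolerance much smaller than $r$, and let $\eta_S$ be the admissible error. For (R), choose a tolerance much smaller than $r$ and $\eta_S$. Let $\eta_R$ be the admissible error and $c_R\le1$ the resulting rate. None of these constants depends on $\kappa$ or on the construction in section 4.

By (14) and Lemma 9, the stationary solution of (1) satisfies $\langle x^4\rangle\le M$ on $[0,1]$ with probability at least $1-e^{-N}$. For $\eta\le1$, the constant $M$ is also independent of $\kappa$ and of section 4. On this event and for large $N$,

$$w_aq_a\le(2Mw_a)^{1/2},\qquad|m_a|\le(2M/w_a)^{1/4},\qquad\max_ix_i^2/N\le(M/N)^{1/2}.\tag{22}$$

The reservoir contains at least $N/2$ neurons. By (22), it is a stationary copy of (R) with error $O(\sqrt\kappa+\eta)$. This is below $\eta_R$ for small $\kappa$ and $\eta$. Hence, outside probability $e^{-N}+e^{-c_RN/2}$, all the $T_i$ stay within $\frac14\min(r,\eta_S)$ of $T_0$ on $[0,1]$.

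The ferromagnet contains about $3\kappa N$ neurons. By (22), $m=O(\kappa^{-1/4})$, $m^{\rm I}=O(\lambda^{-1})$ and $m^{\rm H}=O(\lambda^{-3/2})$. Insert these bounds in (13) and use $T_*-T_0=O(\kappa)$. The fields then differ from those of (S) by

$$O(\kappa^{3/4})+O(\delta+\lambda+\eta),$$

where the first implied constant depends only on $A,D,\tilde D,\theta$. The total error is below $\eta_S$ if $\kappa$ is small and then $\delta,\lambda,\eta$ are small. For $\kappa<c_R/10$, the exceptional probability is at most $e^{-4\kappa N}$, so Proposition 10 applies again. These are the conditions on $\kappa$ announced in section 3.

It follows that $\hat\rho\in\mathcal G_+\cup\mathcal G_-$ throughout $[0,1]$ with probability at least $1-e^{-a_0N}$. The rate $a_0>0$ does not depend on small $\eta$. Finally, the whole network is a stationary copy of the population network with error $O(\eta)$. By (17), Proposition 10 applies with $\mathcal G=\mathcal G_+\cup\mathcal G_-$ and gives (4). ∎

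*Proof of part (iii).* Put $\bar\xi_a=\Gamma^{-1/2}\mathbf h_a\in\mathbb R^{n+1}$, so that $J_{ab}=\bar\xi_a\cdot\bar\xi_b$. Let $C_3$ bound the absolute values of all their components. For each component $\mu$, draw $l$ patterns whose $i$th bits have mean $\bar\xi^\mu_{a(i)}/C_3$. Add $\lfloor\alpha N\rfloor$ unbiased patterns, and set $g=C_3^2/l$.

The resulting $N\times p$ pattern matrix $\Xi$ satisfies $\frac gN(\mathbb E\Xi)(\mathbb E\Xi)^\top=J^N$. A matrix with independent, centred, bounded entries has norm $O(\sqrt N+\sqrt p)$ outside probability $2e^{-N}$ [23]. Apply this to $\Xi-\mathbb E\Xi$ and remove the diagonal $gp/N$. Almost surely,

$$\limsup_N\|\bar J-J^N\|_{\rm op}\le C\big(\sqrt{g(1+\alpha)}+g(1+\alpha)\big),$$

which is below $\eta$ for large $l$. ∎

*Proof of the corollary.* The compact set $\mathcal A$ contains no equilibrium, and the equilibria form a closed set. This and (4) give (b).

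By (3), $T$ is constant along no orbit in $\mathcal A$. The law $\rho_0$ of the reservoir is not constant either, since otherwise (2) would force $T$ to be constant. By compactness, there are $b>0$ and times $t_1,\dots,t_j$ with the following property. On every orbit in $\mathcal A$, each of $\sum_aw_aq_a$ and $\rho_0$ moves by at least $4b$ between time $0$ and one of these times.

By (4), the same holds with $3b$ for $\hat q$ and $\hat\rho_0$, with probability tending to one. By stationarity, each of them is farther than $b$ from any prescribed value with probability at least $1/(j+1)-o(1)$. This proves (a) and the first half of (c).

The temperatures $T_N$ lie in a compact subinterval of $[D,\infty)$, by Itô's formula for $\hat q$. The Gibbs law is stationary for (1) with intensities $(T_N,0)$. Its reservoir is a stationary copy, with error $O(\eta)$, of an uncoupled population at constant temperature. That population has the global attractor $\nu_{0,T_N}$ by Lemma 2. Proposition 10 gives the second half of (c). One value of $\eta$ suffices, since a small change of temperature can be included in the error and the interval is compact. ∎

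## 7. Concluding remarks

For quartic neurons with $D>0$, any positive intensity of white synaptic noise allows suitable symmetric couplings to sustain an approximation of any flow without equilibria. This motion is present in the true stationary state of the large network.

The mechanism is the one isolated in Lemma 3. An input changes the activity of a population, the synaptic noise converts activity into temperature, and the temperature changes the mean of another population. The strengths with which the populations produce heat are not proportional to those with which they respond to it. The resulting interaction is non-reciprocal, although the mean synapses are symmetric.

Rescaling time turns the gain $g$ in part (iii) into $1$ and divides $A,D,\tilde D$ by $g$. The corollary therefore includes networks given exactly by the equations of [4], with finitely many biased patterns. Self-averaging of $\hat q$ is thus not a consequence of the thermodynamic limit alone. It requires an assumption on the couplings.

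The couplings constructed here are finely tuned, some populations are small, and the motion is slow. The variation of $\hat q$ is small, though independent of $N$, and the small gain keeps the crosstalk from the unbiased patterns weak. We have not determined which invariant measure on $\mathcal A$ is selected, and we have not treated $D=0$. Our results do not contradict the order parameter equations of [4] for networks that store only independent unbiased patterns.
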